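# A Tight Working Set Size for the Decomposition Method on Reformulated Nondegenerate Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition method of List and Simon solves convex quadratic problems with $m$ box-constrained variables and $k$ linear equations by changing $k+1$ variables at a time. We ask how far this number can be lowered if the feasibility region may first be rewritten, independently of the cost function, as an affine image of another region of the same form. For fixed $k$, nondegenerate regions, and reformulations of polynomial size, the worst-case answer is exactly $\min\{k+1,4\}$. Every nondegenerate region has a reformulation with $2^{O(k)}m^{4k+2}$ variables on which working sets of size four make every limit point optimal, for every convex quadratic cost in the original variables. The exponent must in general grow linearly with $k$. For working sets of size at most $\min\{k,3\}$, we exhibit nondegenerate regions that require exponentially many variables. We make no claim about the speed of convergence.

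## 1 Introduction

The decomposition method was developed for training support vector machines [10, 11]. It keeps a feasible solution and repeatedly optimizes over a small "working set" of variables. List and Simon [8] extended it to convex quadratic cost functions on arbitrary regions

$$R=\{x\in\mathbb R^m \mid Ax=b,\ l\le x\le r\},\qquad A\in\mathbb R^{k\times m}. \tag{1}$$

Under a mild condition on the Hessian, they proved convergence whenever the working sets are selected by a *$q$-sparse witness of suboptimality*. They also constructed such a witness for $q=k+1$. In this paper, we study whether the dependence on $k$ belongs to the problem or only to the way it is written.

*Example 1.* If any $k$ columns of $A$ are linearly independent, no working set of size $k$ permits any change of $x$. So $k+1$ cannot be improved in the given variables. Now write $x$ as a convex combination of the vertices of $R$ and take the coefficients as variables. Only one equation remains, and working sets of size two suffice. The number of variables, however, may be exponential in $m$.

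Later analyses for general linear constraints provide efficient selection policies and rates of convergence [9, 12, 2], but still require working sets of size $k+1$. Augmented Lagrangian methods can update single coordinates [15] at the price of infeasible iterates. We know of no earlier reformulation of polynomial size on which the decomposition method converges with a working set size independent of $k$, and of no lower bound that excludes one.

Reformulations as in Example 1 are known as extended formulations [14]. The closest work in that area is by Kaibel and Walter [7], who prove exponential lower bounds for extensions that are simple polytopes, and by Borgwardt and Brugger [3], who study which circuits a polyhedron inherits from an extension. Our question differs in two respects:

- the restriction concerns the number of variables changed in one step;
- at every non-optimal point of the extension, such a step must strictly reduce the original cost.

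Our results concern reformulations that serve all cost functions at once, and regions that are nondegenerate in the usual sense of linear programming. In section 3, we show that for fixed $k$ and $q\le\min\{k,3\}$ some such regions need $2^{\Omega(m)}$ variables. In section 4, we show that $q=4$ is achievable for every such region with $2^{O(k)}m^{4k+2}$ variables, whatever the real entries of $A$. Thus, for nondegenerate regions and polynomial size, the bound of List and Simon is optimal precisely when $k\le3$.

## 2 Definitions, Notations and Basic Facts

For a vector $v$ and an index set $S$, we write $v_S$ for the subvector and $v(S)$ for the sum of its entries. The $i$'th column of $A$ is $A_i$, and $A_B$ consists of the columns indexed by $B$.

### 2.1 Regions and Their Slacks

Regions (1) are assumed nonempty, with $k\ge1$ and $l_i<r_i$ for all $i$. A *basis* is a set $B$ of $k$ indices such that $A_B$ is invertible. We call $R$ *nondegenerate* if every $x\in R$ has a basis $B$ with $l_i<x_i<r_i$ for all $i\in B$. If $A$ has rank $k$, this fails only for $b$ in a finite union of proper affine subspaces.

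Variable $i$ has two *sides*, $(i,-)$ and $(i,+)$, with slacks

$$s_{(i,-)}(x)=x_i-l_i,\qquad s_{(i,+)}(x)=r_i-x_i .$$

A side is *tight* if its slack is zero. The set of all sides is $E$, the side opposite to $e$ is $\bar e$, and $\mathbf 1_e\in\mathbb R^E$ is the unit vector of $e$. For $d\in\mathbb R^m$, we define $\hat d\in\mathbb R^E$ by $s(x+d)=s(x)+\hat d$.

### 2.2 Witnesses and Reformulations

Consider a family $(C_I)$ of nonnegative functions on a feasibility region, indexed by the sets $I$ of at most $q$ variables. Following [8], it is a *$q$-sparse witness of suboptimality* if the following hold:

**(C1)** Each $C_I$ is continuous.

**(C2)** $C_I$ vanishes at every point that cannot be improved by changing only variables in $I$.

**(C3)** At every non-optimal point, some $C_I$ is positive.

The induced decomposition method selects a set $I$ that maximizes $C_I$ at the current point. It stops if the maximum is zero, and otherwise minimizes the cost over the variables in $I$.

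A *reformulation of $R$ of size $M$* consists of a region

$$R'=\{z\in\mathbb R^M\mid A'z=b',\ l'\le z\le r'\},$$

with any number of equations, and an affine map $\pi(z)=\Pi z+\pi_0$ with $\pi(R')=R$. We call it *$q$-sparse* if, for every convex quadratic $f$ on $\mathbb R^m$, the problem of minimizing $f\circ\pi$ over $R'$ has a $q$-sparse witness.

A *$q$-move* at $z\in R'$ is a vector $g$ with at most $q$ nonzero entries such that $z+\eta g\in R'$ for small $\eta>0$. Its *image* is $\Pi g$.

**Lemma 1.** *The following statements are equivalent.*

*(a) The reformulation is $q$-sparse.*

*(b) For all $c\in\mathbb R^m$ and $z\in R'$ such that $\pi(z)$ does not minimize $c^\top x$ over $R$, some $q$-move $g$ at $z$ satisfies $c^\top\Pi g<0$.*

*(c) For every $z\in R'$, the images of the $q$-moves at $z$ generate the same convex cone as $R-\pi(z)$.*

*If they hold, then for every convex quadratic $f$ there is a $q$-sparse witness whose induced method stops at an optimum or has only optimal limit points.*

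*Proof.* Assume (a), and let $c,z$ be as in (b). The point $z$ is not optimal for $f(x)=c^\top x+\frac12\|x-\pi(z)\|^2$. By (C3) and (C2), it can be improved by changing at most $q$ variables. This change reduces $c^\top x$, which gives (b).

The $q$-moves at $z$ form a finite union of polyhedral cones. Their images therefore generate a polyhedral subcone of the cone generated by $R-\pi(z)$. Hence (b) and (c) are equivalent by Farkas' lemma.

Assume (b), put $F=f\circ\pi$, and define

$$C_I(z)=\max\{\nabla F(z)^\top(z-z')\mid z'\in R',\ z'_j=z_j\text{ for } j\notin I\}.$$

This is the witness of [8, section 4] in primal form. By Hoffman's error bound [6], the feasible set of this linear program is Lipschitz continuous in $z\in R'$ with respect to Hausdorff distance. This gives (C1). Condition (C2) is first-order optimality, and (C3) follows from (b) with $c=\nabla f(\pi(z))$.

Finally, let $H>0$ bound $(z'-z)^\top\nabla^2F\,(z'-z)$ on $R'\times R'$. If the selected set has witness value $C$, a step of length $\min\{1,C/H\}$ towards the maximizer $z'$ reduces $F$ by at least $\min\{C/2,C^2/(2H)\}$. Exact minimization does no worse. Since $F$ is bounded below, $\max_I C_I$ tends to zero along every infinite run. By (C1) and (C3), all limit points are optimal. □

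No definiteness assumption was needed, which matters because the Hessian of $f\circ\pi$ is usually singular. Lemma 6 of [8] provides a feasible descent direction with at most $k+1$ nonzero entries at every non-optimal point of (1). In our terms, every region is a $(k+1)$-sparse reformulation of itself.

## 3 Analysis of Working Sets of Size at Most Three

This section proves the exponential lower bound. Each new variable accounts for part of the slack of certain original variables, which we call its scope. If there are few new variables, we can pass to a face on which all scopes are small. We then consider a variable with largest scope. Suitable cost functions force moves that decrease it, but with three variables such a move can only hand the scope over to one other variable. An extremal choice then yields a direction that the equations $Ax=b$ forbid.

### 3.1 The Hard Region

Let $n=\lfloor m/k\rfloor$, $L=(2k)^k$, and $w=\lfloor n/(12L)\rfloor$, where $m$ is large enough that $w\ge2$. Put

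$$A_i=(1,i,\dots,i^{k-1})^\top,\qquad R=\{x\in[0,1]^m\mid Ax=Ax^\circ\}. \tag{2}$$

Here $x^\circ\in[\frac13,\frac23]^m$ is chosen so that $R$ is nondegenerate. This is possible because the image of this cube under $A$ has nonempty interior.

**Lemma 2.** *(i) Every assignment of values from $\{0,1\}$ to at most $2w$ variables extends to a point of $R$.*

*(ii) If $Ad=\mathbf 0$ and $d\ne\mathbf 0$, then the entries of $d$ sum to zero and at least $k+1$ of them are nonzero. If $k\ge3$, at least two of them are negative.*

*Proof.* (i) Let $U$ be the set of assigned variables, so that $|U|\le n/(6L)$. At least $n/2$ of the disjoint groups $\{a,a+n,\dots,a+(k-1)n\}$, $1\le a\le n$, avoid $U$. By Lagrange interpolation, each $A_i$ is a combination of the columns of any one group, with coefficients of absolute value at most $(m/n)^{k-1}\le L$.

Start at $x^\circ$ and reset the variables in $U$. Let the groups that avoid $U$ compensate the change of $Ax$ in equal shares. Each of their variables changes by at most $2|U|L/n\le\frac13$, so it stays in $[0,1]$.

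(ii) The first row of $A$ consists of ones, and any $k$ columns are independent. In particular, $d$ has positive and negative entries. If $d_j$ were the only negative one, then $\sum_i d_i(i-j)^2>0$. For $k\ge3$, this sum vanishes by the first three equations. □

### 3.2 A Face with Small Scopes

Fix a $q$-sparse reformulation of (2) with $q\le\min\{k,3\}$. We assume, aiming at a contradiction, that

$$2M<\exp\bigl(w^2/(2m)\bigr). \tag{3}$$

Let $\sigma_1,\dots,\sigma_{2M}$ be the slacks of the bounds of $R'$. By Lemma 2, each $s_e\circ\pi$ has minimum zero on $R'$. As in Yannakakis' factorization theorem [14], linear programming duality gives numbers $\lambda_{e,\ell}\ge0$ such that

$$s_e(\pi(z))=\sum_{\ell=1}^{2M}\lambda_{e,\ell}\,\sigma_\ell(z)\qquad\text{for all } z\in R'. \tag{4}$$

We say that bound $\ell$ *covers* $e$ if $\lambda_{e,\ell}>0$. In that case $\sigma_\ell$ vanishes whenever $e$ is tight. The next lemma uses the greedy restriction argument familiar from proof complexity [1].

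**Lemma 3.** *One can fix at most $w$ original variables to $0$ or $1$ so that every bound covering sides of $w$ or more unfixed variables also covers a side that has been made tight.*

*Proof.* Call a bound bad if it currently violates the assertion. While bad bounds exist, some side of an unfixed variable is covered by at least a fraction $w/(2m)$ of them. Make that side tight. No bound becomes bad in this way. After $w$ rounds, at most $2M(1-w/(2m))^w<1$ bad bounds remain. □

Let $V$ be the set of unfixed variables, $\Phi$ the resulting face of $R$, and $\Phi'$ its preimage in $R'$. A *move within $\Phi'$* is a $q$-move at a point of $\Phi'$ that stays in $\Phi'$ for small steps.

Statement (b) of Lemma 1 remains true for $\Phi$, $\Phi'$, and moves within $\Phi'$. To see this, take $z\in\Phi'$ and $x'\in\Phi$. By (c), $x'-\pi(z)$ is a sum of images of moves at $z$. None of them decreases a slack that was made zero, and their sum leaves these slacks unchanged. Hence each of them leaves these slacks unchanged.

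From now on we consider only variables $z_j$ that are not constant on $\Phi'$. Their bounds cover no side that was made tight. The *scope* $S_j$ is the set of $i\in V$ with a side covered by a bound of $z_j$.

Suppose the lower bound of $z_j$ covers $e$ and its upper bound covers $e'$. Then $e$ and $e'$ are never tight simultaneously, so they are opposite sides of one variable by Lemma 2(i). Therefore, if $|S_j|\ge2$, only one bound of $z_j$ covers any side. Replacing $z_j$ by $-z_j$ if necessary, we take it to be the lower bound. Lemma 3 then gives $|S_j|<w$.

For $i\in V$, let $p_j(i)$ and $\bar p_j(i)$ be the coefficients of $z_j$ in the representations (4) of $x_i$ and $1-x_i$, respectively. Put $\kappa_j=p_j+\bar p_j$. These three vectors vanish outside $S_j$. If $|S_j|\ge2$, they are nonnegative and $\kappa_j$ is positive on $S_j$. Every move $g$ within $\Phi'$ has an image $d$ that is supported on $V$ and satisfies

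$$d_V=\sum_j g_jp_j,\qquad \sum_j g_j\kappa_j=\mathbf 0. \tag{5}$$

By Lemma 2(i), $\Phi$ has more than one point. So some move within $\Phi'$ has a nonzero image. This image has at least $k+1>q$ nonzero entries, so some scope has at least two elements. Let $S$ be a scope of maximum size, and define

$$J=\{j\mid S_j=S\},\qquad \mu(j)=p_j(S)/\kappa_j(S)\in[0,1]\quad\text{for } j\in J.$$

Note that $2\le|S|<w$.

### 3.3 The Lower Bound Theorem

**Lemma 4.** *Let $j\in J$. If $\mu(j)>0$, there is a move $g$ within $\Phi'$ with $g_j<0$ whose image satisfies $d(S)<0$. If $\mu(j)<1$, there is one with $g_j<0$ and $d(S)>0$.*

*Proof.* Let $\mu(j)>0$. Among the points of $\Phi'$ that maximize $z_j$, choose $z$ so that $x=\pi(z)$ minimizes $x(S)$. Since $z_j$ is not constant on $\Phi'$, we have $z_j>l'_j$. Hence $x(S)>0$ by (4).

By Lemma 2(i), some point of $\Phi$ vanishes on $S$. So there is a move at $z$ within $\Phi'$ with $d(S)<0$. The choice of $z$ excludes both $g_j>0$ and $g_j=0$. The second statement follows in the same way with $1-x_i$ in place of $x_i$. □

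**Lemma 5.** *Let $j\in J$, and let $g$ be a move within $\Phi'$ with $g_j<0$ whose image satisfies $d(S)\ne0$. Then $g$ has three nonzero entries, $d$ has exactly one nonzero entry outside $S$, and some $j'\in J$ with $g_{j'}>0$ satisfies*

$$d_S=(g_jp_j+g_{j'}p_{j'})_S,\qquad g_j\kappa_j+g_{j'}\kappa_{j'}=\mathbf 0. \tag{6}$$

*Proof.* The entries of $d$ sum to zero, so $d_i\neq0$ for some $i\notin S$. By (5), there is $j''\ne j$ with $g_{j''}\ne0$ and $i\in S_{j''}$. The vectors $g_h\kappa_h$ sum to zero, and at most three of them are nonzero. None of them has both a positive and a negative entry.

Suppose $\kappa_{j''}(i)\ne0$. Since $\kappa_j(i)=0$, there must be a third index $j'$ such that $g_{j'}\kappa_{j'}$ and $g_{j''}\kappa_{j''}$ have opposite signs at $i$. The one that is negative at $i$ is nonpositive everywhere, and $g_j\kappa_j$ is negative on $S$. The remaining vector is therefore positive on $S\cup\{i\}$. This contradicts the maximality of $|S|$.

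Hence $\kappa_{j''}(i)=0$, which forces $S_{j''}=\{i\}$ and $\kappa_{j''}=\mathbf 0$. There is then a third index $j'$ with $g_{j'}\kappa_{j'}=-g_j\kappa_j$. Its scope contains $S$, so $j'\in J$ and $g_{j'}>0$. The remaining assertions follow from (5). □

**Theorem 1.** *Let $q\le\min\{k,3\}$ and $w\ge2$. Every $q$-sparse reformulation of the nondegenerate region (2) has size at least $\frac12\exp(w^2/(2m))$. For fixed $k$, this is $2^{\Omega(m)}$.*

*Proof.* Assume (3), and choose $j\in J$ with $\mu(j)$ minimal. If $\mu(j)>0$, Lemmas 4 and 5 give a move with

$$0>d(S)=|g_j|\,\kappa_j(S)\,\bigl(\mu(j')-\mu(j)\bigr),$$

contrary to minimality. Thus $\mu(j)=0$, that is, $p_j=\mathbf 0$.

Lemma 4 now gives a move with $g_j<0$ and $d(S)>0$. By Lemma 5, it has three nonzero entries, so $k\ge q=3$. By (6), $d$ is nonnegative on $S$, and it has only one nonzero entry outside $S$. Hence $d\neq\mathbf 0$ has at most one negative entry. This contradicts Lemma 2(ii). □

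## 4 A Reformulation with a 4-Sparse Witness

Let $R$ now be any nondegenerate region. We will store a small amount of slack of all variables of a basis in a single new variable. A simplex pivot then amounts to exchanging one stored vector for another.

Two difficulties arise. The list of stored vectors must be short and closed under pivots, which requires bookkeeping steps. Moreover, each bookkeeping step must itself reduce the cost. We handle the first difficulty by lexicographic perturbation, and the second by attaching a small pivot to every bookkeeping step.

### 4.1 Standard Vectors and Pivots

The next lemma adapts the perturbation techniques of Charnes [4] and Wolfe [13] (see also [5]).

**Lemma 6.** *There is a set $\Gamma\subset\mathbb R^k$ with $1\le|\Gamma|\le(2m)^k$ such that the following holds for every $\gamma\in\Gamma$, every basis $B$, and every $i\in B$, where $u=A_B^{-1}\gamma$.*

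*(i) $0<|u_i|\le\frac18$.*

*(ii) For some $\gamma'\in\Gamma$, the vector $u'=A_B^{-1}\gamma'$ satisfies $u_i'u_i<0$ and $0<u_h'/u_h\le1$ for all $h\in B\setminus\{i\}$.*

*Proof.* Let $\Gamma$ consist of the sums $\sum_{a=1}^k\delta^av_a$, where $v_1,\dots,v_k$ are linearly independent members of $\{\pm A_1,\dots,\pm A_m\}$. Each $u_i$ is a nonzero polynomial in $\delta$ without constant term. This gives (i) for small $\delta>0$.

For (ii), let $a$ be least with $A_i\in\operatorname{span}(v_1,\dots,v_a)$. Define $\gamma'$ by the independent list

$$\pm A_i,\ v_1,\dots,v_{a-1},\ v_{a+1},\dots,v_k .$$

Then $u_i'=\pm\delta+O(\delta^2)$, and we choose the sign opposite to that of $u_i$.

For $h\ne i$, let $a_0$ be least with $(A_B^{-1}v_{a_0})_h\neq0$. We have $a_0\ne a$, because $v_a\in\operatorname{span}(A_i,v_1,\dots,v_{a-1})$ and $(A_B^{-1}A_i)_h=0$. If $a_0>a$, then $u'_h=u_h$. If $a_0<a$, then $u_h'/u_h=\delta+O(\delta^2)$. There are finitely many conditions, so one small $\delta$ meets them all. □

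We fix one $\gamma'$ for each $(\gamma,B,i)$. Given $(B,\gamma)$ and $i\in B$, the *narrow* side of $i$ is $(i,-)$ if $u_i>0$, and $(i,+)$ otherwise. The opposite side is *wide*. The *standard vector* $K=K(B,\gamma)\in\mathbb R^E$ has entry $|u_i|$ on the narrow side and entry $1$ on the wide side of each $i\in B$. Its other entries are zero.

An *account* is a triple $(T,B,\gamma)$, with $T\in\mathbb R^E$ nonnegative, such that

- $T_e\ge K_e$ on narrow sides and $T_e\ge\frac12$ on wide sides;
- on the sides of variables outside $B$, $T$ has at most one positive entry, called the *leftover*.

For $e=(j,\pm)$ with $j\notin B$, let $d=d^{B,e}$ be the solution of $Ad=\mathbf 0$ with $d_j=\pm1$ and support in $B\cup\{j\}$. We associate with $(B,\gamma,e)$ a *pivot account*, whose vector has the form

$$N=K+\alpha\mathbf 1_e+t\hat d,\qquad 0<t\le\alpha\le2. \tag{7}$$

To define it, extend $u$ by zeros outside $B$ and distinguish two cases.

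*Case 1: $u_id_i<0$ for some $i\in B$.* Let $t>0$ be least such that $(u+td)_{i_0}=0$ for some $i_0\in B$, and put $\alpha=1+t$. Then $B'=(B\setminus\{i_0\})\cup\{j\}$ is a basis and $(u+td)_{B'}=A_{B'}^{-1}\gamma$. By Lemma 6(i), the entries indexed by $B\cap B'$ keep their signs, $t\le\frac18$, and $|td_i|\le\frac18$ for all $i\in B$. Thus $N$ agrees with $K(B',\gamma)$ on the narrow sides and is at least $\frac78$ on the wide sides. Its only positive entry outside $B'$ is on the formerly wide side of $i_0$. The pivot account is $(N,B',\gamma)$.

*Case 2: $u_id_i\ge0$ for all $i\in B$.* Put $\alpha=t=1/(8\|d\|_\infty)$. Narrow entries do not decrease, wide entries remain at least $\frac78$, and the leftover is $N_{\bar e}=t$. The pivot account is $(N,B,\gamma)$.

The pivot accounts and the accounts $(K(B,\gamma),B,\gamma)$ are called *initial*. There are at most $m^k(2m)^k(2m+1)$ of them.

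### 4.2 A Finite Set of Accounts

Let $\tau>0$ be a lower bound on the leftovers occurring in initial accounts, and let $D=3(3k+1)$. Choose $0<\theta\le\frac14$ with

$$(1-\theta)^{-D}\le4,\qquad 2\theta D<\tau,$$

and put $\theta'=\theta^2/(1-\theta)^2\le\theta$. We define two operations on an account $(T,B,\gamma)$.

A *withdrawal* is specified by a side $e$ of a variable outside $B$ and a fraction $\vartheta\in\{\theta,\theta'\}$. With the notation of (7), it replaces $T$ by the vector $T'$ given by

$$(1-\vartheta)T'=\begin{cases}T-\vartheta K&\text{if }T_e=0,\\ T-\vartheta K-\vartheta\alpha\mathbf 1_e&\text{if }T_e>0.\end{cases}$$

Writing $\chi=1$ if $T_e=0$ and $\chi=0$ otherwise, we obtain

$$(1-\vartheta)T'+\vartheta N-T=\vartheta\,(t\hat d+\chi\alpha\mathbf 1_e). \tag{8}$$

A *repair* changes at most one entry of $T$. We fix an order on $E$ and apply the first of the following rules that is applicable.

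1. Some wide side is *deficient*, meaning that its entry is below $1$. Let $e$ be the first such side and $i$ its variable. There are two options. One is to raise $T_e$ to $1$. The other is to raise $T_{\bar e}$ to $\max\{T_{\bar e},1\}$ and replace $\gamma$ by the $\gamma'$ of Lemma 6(ii).
2. Some entry of $T$ exceeds that of $K$. Lower the first such entry to that of $K$.
3. We have $T=K$. Do nothing.

Consider sequences of operations that start at an initial account and never contain four withdrawals in a row. For $0\le a\le3$, let $\mathcal A_a$ be the set of results of those sequences that end with at most $a$ consecutive withdrawals. Initial accounts lie in $\mathcal A_0$. Withdrawals map $\mathcal A_a$ into $\mathcal A_{a+1}$ for $a\le2$, and repairs map $\mathcal A_3$ into $\mathcal A_0$.

**Lemma 7.** *All members of $\mathcal A_3$ are accounts, and $|\mathcal A_3|\le2^{O(k)}m^{2k+1}$.*

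*Proof.* We argue by induction along a sequence. A repair maps accounts to accounts. This needs checking only for the second option of rule 1. There, $e$ becomes narrow with $T_e\ge\frac12>\frac18$, and $\bar e$ becomes wide with entry at least $1$. By Lemma 6(ii), all other sides keep their roles and their standard entries do not increase. Note also that both options reduce the number of deficient sides by one.

On the sides of $B$, a withdrawal multiplies $T-K$ by $1/(1-\vartheta)$. It decreases the leftover by at most $2\theta$ and creates no new one.

Consequently, $T\ge K$ after at most $k$ repairs, and $T=K$ after at most $2k+1$ more. From then on, neither operation changes the account. At most $D$ withdrawals occur before that point. Hence no deficit exceeds $\frac18(1-\theta)^{-D}\le\frac12$, and a leftover stays at least $\tau-2\theta D>0$ until a repair removes it. So withdrawals also produce accounts.

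Only the first $4(3k+1)$ operations matter. A withdrawal has at most four possible results, and a repair has at most two. Each initial account therefore leads to $2^{O(k)}$ accounts. □

### 4.3 The Upper Bound Theorem

We form two kinds of *packets*, denoting accounts by their vectors for brevity.

- A *single* $[T]$ has one component, from $\mathcal A_2$. Its vector is $T$.
- A *pair* $[T,T_0]$ has a first component from $\mathcal A_1$ and an initial account as second component. Its vector is $(1-\theta)T+\theta T_0$.

Let $W_X\ge\mathbf 0$ denote the vector of packet $X$.

By nondegeneracy and compactness, there is $\rho>0$ such that every $x\in R$ has a basis $B^*(x)$ all of whose $2k$ slacks are at least $\rho$. We also require $2\rho\le r_i-l_i$ for all $i$. Choose $\varepsilon>0$ so that all entries of all vectors $\varepsilon W_X$ are below $\rho$.

The reformulation has a variable $y_e\ge0$ for each side and a variable $z_X\ge0$ for each packet. We use the abbreviations

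$$Y=y+\sum_Xz_XW_X,\qquad \pi(y,z)_i=l_i+Y_{(i,-)},$$

and define $R'$ by the equations

$$Y_{(i,-)}+Y_{(i,+)}=r_i-l_i\quad(1\le i\le m),\qquad A\,\pi(y,z)=b,\qquad\sum_Xz_X=\varepsilon. \tag{9}$$

These constraints bound all variables, so we may add upper bounds that are never attained.

On $R'$ we have $s(\pi(y,z))=Y\ge\mathbf 0$, and hence $\pi(R')\subseteq R$. Conversely, given $x\in R$, put weight $\varepsilon$ on a single $[K(B^*(x),\gamma)]$ and set $y=s(x)-\varepsilon K(B^*(x),\gamma)\ge\mathbf 0$. This shows $\pi(R')=R$. The choice of $\varepsilon$ also gives, on $R'$,

$$s_e(\pi(y,z))\ge\rho\ \Longrightarrow\ y_e>0. \tag{10}$$

In particular, for every side $e$, at least one of $y_e$ and $y_{\bar e}$ is positive.

**Lemma 8.** *Let $(y,z)\in R'$, and let $(T,B,\gamma)$ be a component of a packet $X$ with $z_X>0$. Let $e$ be a side of a variable outside $B$ such that $y_e>0$ or $T_e>0$. Then some 4-move at $(y,z)$ has a positive multiple of $d^{B,e}$ as its image.*

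*Proof.* Let $N$ be the pivot account of $(B,\gamma,e)$, and let $T'$ result from a withdrawal for $e$. The direction removes weight $1$ from $X$ and distributes it as follows.

| $X$ | fraction $\vartheta$ | weights added | factor $\omega$ |
|---|---|---|---|
| $[T]$ | $\theta$ | $1$ on $[T'',N]$ | $\theta$ |
| $[T_1,T]$ | $\theta$ | $1-\theta$ on $[T_1]$, and $\theta$ on $[T',N]$ | $\theta^2$ |
| $[T,T_0]$ | $\theta'$ | $(1-\theta)(1-\theta')$ on $[T']$, and $\frac{\theta}{1-\theta}$ on $[T_0,N]$ | $(1-\theta)\theta'$ |

In the first row, $T''$ results from a repair of $T'$. If rule 1 applies, we take an option that raises a side whose $y$-variable is positive. All packets in the table exist, by the mapping properties of the sets $\mathcal A_a$. In every row the added weights sum to $1$. For the last row, this follows from $(1-\theta)\theta'=\theta^2/(1-\theta)$.

By (8), the vector $\sum_Xz_XW_X$ changes by $\omega(t\hat d+\chi\alpha\mathbf 1_e)$, plus $(1-\theta)(T''-T')$ in the first row. We change $y$ by $-\omega\chi\alpha\mathbf 1_e$, and in the first row additionally by $-(1-\theta)(T''-T')$. Then $Y$ changes by $\omega t\hat d$. So the direction preserves (9), and its image is $\omega t\,d^{B,e}$.

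Only positive variables decrease, since $\chi=1$ implies $y_e>0$. The first row involves at most two $z$-variables and two $y$-variables. The other rows involve at most three $z$-variables and one $y$-variable. □

**Theorem 2.** *Every nondegenerate region with $m$ variables and $k$ equations has a 4-sparse reformulation of size at most $2^{O(k)}m^{4k+2}$. On it, for every convex quadratic cost in the original variables, the decomposition method of Lemma 1 with working sets of size at most four stops at an optimum or has only optimal limit points.*

*Proof.* The size is at most $2m+|\mathcal A_3|+|\mathcal A_3|^2$, so Lemma 7 gives the bound. It remains to verify statement (b) of Lemma 1.

Suppose $x=\pi(y,z)$ does not minimize $c^\top x$ over $R$. For a basis $B$, let $c^B$ be the unique vector that vanishes on $B$ and differs from $c$ by a combination of the rows of $A$. Then $c^\top d^{B,(j,\pm)}=\pm c^B_j$ for $j\notin B$.

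Put $B^*=B^*(x)$. Some $x'\in R$ satisfies $(c^{B^*})^\top(x'-x)=c^\top(x'-x)<0$. Hence there is a side $e=(j,\pm)$ with $s_e(x)>0$ and $\pm c_j^{B^*}<0$. Since $Y_e=s_e(x)$ and $\sum_Xz_X>0$, some packet of positive weight has a component $(T,B,\gamma)$ such that $y_e>0$ or $T_e>0$.

If $c^B=c^{B^*}$, then $j\notin B$ and $c^\top d^{B,e}<0$. Lemma 8 provides the required move.

Otherwise, by uniqueness, $c^B_{j'}\ne0$ for some $j'\in B^*$. Then $j'\notin B$, and one side $e'$ of $j'$ satisfies $c^\top d^{B,e'}<0$. By (10), $y_{e'}>0$. So Lemma 8 applies to $e'$. □

Combining Theorems 1 and 2 with the bound $k+1$ from [8], we obtain the exact threshold.

**Corollary 1.** *Fix $k\ge1$. The least $q$ for which all nondegenerate regions with $k$ equations have $q$-sparse reformulations of size polynomial in $m$ is $\min\{k+1,4\}$.*

The exponent in Theorem 2 is optimal up to a constant factor. The proof is a variant of the known fact that edge directions are inherited from extensions [3, Lemma 1].

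**Theorem 3.** *For all $k,q\ge1$ and $m\ge k+2$, there is a nondegenerate region with $m$ variables and $k$ equations all of whose $q$-sparse reformulations have size at least $\lfloor m/k\rfloor^{k/q}$.*

*Proof.* Split the variables into $k$ groups of size at least $n=\lfloor m/k\rfloor$. Start with the equations stating that each group sums to $1$, and use the box $[0,2]^m$. Perturb $A$ slightly so that any $k$ columns of $[A,b]$ are independent. The upper bounds are never attained, and every feasible point has at least $k$ positive entries. So the region is nondegenerate.

Each set $B$ with one index from every group is the basis of a vertex. The cone of feasible directions at this vertex has the extreme rays $d^{B,(j,+)}$, $j\notin B$, with supports $B\cup\{j\}$. Each support arises from at most two pairs $(B,j)$. This gives at least $n^k(m-k)/2\ge n^k$ pairwise non-parallel rays.

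By Lemma 1(c), each such ray is spanned by the image of a $q$-move $g$ at a preimage of its vertex. Let $I$ be the support of $g$, and let $g'$ be any solution of $A'g'=\mathbf 0$ supported in $I$. For small $\eta$, both $g+\eta g'$ and $g-\eta g'$ are moves at the same point. Since the ray is extreme, $\Pi g'$ is a multiple of $\Pi g$. Thus non-parallel rays have different sets $I$. There are at most $M^q$ nonempty sets of at most $q$ variables, so $M^q\ge n^k$. □

## 5 Final Remarks and Open Problems

The lower bounds concern a single reformulation that serves all cost functions. The proof of Lemma 1 shows that they persist if only costs with identity Hessian must be served. They do not cover transformations that depend on the cost, such as passing to the Lagrangian dual.

Theorem 2 needs nondegeneracy because every packet holds slack on both sides of an entire basis. If $A$ has rank $k$, an arbitrarily small generic enlargement of the box makes the region nondegenerate, but this changes the problem slightly. We do not know whether degenerate regions have exact reformulations of polynomial size with a working set size independent of $k$.

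List and Simon asked how efficient selection, fast convergence, and generality can be traded against one another. Our construction obtains small working sets in great generality, but its parameters $\delta$, $\theta$, and $\varepsilon$ may be tiny, and we prove no bound on its number of iterations. Two further questions remain open:

- What is the best exponent of $m$ for $q=4$? It lies between $k/4$ and $4k+2$.
- Can a 4-sparse reformulation of polynomial size have an iteration bound that, like the one in [9], does not depend on the entries of $A$ and $b$?
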